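# The Cost of Evaluating One Demixing Direction in Noisy ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Sarkar, Bickel and Bean score a candidate demixing matrix for independent component analysis (ICA) without knowing the covariance of the Gaussian noise, and suggest scoring directions one at a time in the same way. We study what this costs. Take $k$ sources with excess kurtosis bounded away from zero and bounded eighth moments, a well-conditioned mixing matrix, and bounded noise covariance. The task is to decide from $n$ samples whether a given direction isolates one source or has crosstalk at least $\epsilon$. Exhaustive search does this with $O(k+\sqrt k/\epsilon^2)$ samples, and so does a polynomial-time test when the noise covariance is known.

For unknown noise covariance and $k^{-1/4+\gamma}\le\epsilon\le1/2$, with $\gamma>0$ fixed, we construct two priors, one without and one with crosstalk. No polynomial statistic of degree up to a small power of $k$ changes its mean between them by one standard deviation unless $n\gtrsim k^{3/2}/\epsilon^2$. Up to an additive error $\exp(-k^{\Omega(1)})$, the same holds for characteristic-function scores of bounded Fourier norm, including the square of the suggested score. An explicit polynomial score attains the bound up to a constant factor. With cumulants of order $m\ge3$ in place of kurtosis, and $2m$ moments, the threshold is $k^{(m-1)/2}/\epsilon^2$.

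## 1 Introduction

In noisy ICA one observes independent copies of
$$\mathbf x=B\mathbf z+\mathbf g. \tag{1}$$
Here $B\in\mathbb R^{k\times k}$ is invertible, the sources $z_1,\dots,z_k$ are independent and non-Gaussian, and $\mathbf g\sim N(0,\Sigma)$ is independent of them. Both $B$ and $\Sigma$ are unknown. A demixing direction is a row of $B^{-1}$, up to scale. Projecting $\mathbf x$ on it leaves one source plus noise.

Different algorithms for (1) fail on different sources. Kumar, Sarkar, Bickel and Bean [1] therefore run several and compare the outputs by an independence score, built from characteristic functions and corrected for the unknown noise. They prove that the population score identifies $B^{-1}$ up to permutation and scale, and that the empirical score converges uniformly. Many algorithms extract one component at a time, and Appendix A.3 of [1] gives a sequential score for evaluating each direction as it is found. Its statistical properties are left open.

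We prove a lower bound for this task. It applies to the square of that score and to a wide class of possible replacements, and we construct a score that attains it. The obstacle is that a little of each of many sources looks almost exactly like Gaussian noise. If $\Sigma$ is known, second moments expose the difference. If it is unknown, they need not.

Section 2 defines the problem and discusses earlier work. Section 3 gives the construction, the lower bound and the matching score. Section 4 shows what unlimited computation or side information can achieve. Proofs are in the Appendix.

## 2 Background and overview

**Notation:** The columns of $B$ are $\mathbf b_j$, and $S=\operatorname{cov}(\mathbf x)$. The sample is $X=(\mathbf x^{(1)},\dots,\mathbf x^{(n)})\in\mathbb R^{kn}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm of a tensor, $\kappa_p$ for the $p$th cumulant, and $\operatorname{sd}$ for standard deviation.

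**Model class:** Fix an integer $m\ge3$ and $L\ge1$. The class $\mathcal M(m,L)$ consists of the models (1) with mean-zero, unit-variance sources such that
$$\|B\|,\ \|B^{-1}\|,\ \|\Sigma\|\le L,\qquad |\kappa_m(z_j)|\ge1/L,\qquad \mathbb E z_j^{2m}\le L .$$
Kurtosis corresponds to $m=4$. Unless stated otherwise, the positive constants $c,C$ depend only on $m$ and $L$, and may change from line to line.

**Evaluating a direction:** For a unit vector $\mathbf v$, put $\mathbf a=B^T\mathbf v$, so that $\mathbf v^T\mathbf x=\sum_ja_jz_j+\mathbf v^T\mathbf g$. The *crosstalk* of $\mathbf v$ is
$$\chi(\mathbf v)=\big(1-\|\mathbf a\|_\infty^2/\|\mathbf a\|^2\big)^{1/2}.$$
Its square is the fraction of source power that comes from outside the strongest source. It vanishes exactly at the demixing directions. The evaluator receives $\mathbf v$ and $n$ fresh samples, and tests
$$H_0:\chi(\mathbf v)=0\qquad\text{against}\qquad H_1:\chi(\mathbf v)\ge\epsilon, \tag{2}$$
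where $0<\epsilon\le1/2$. A test *solves* (2) if both error probabilities are at most $1/10$ throughout $\mathcal M(m,L)$. We write
$$\mu=\frac{n\epsilon^2}{k^{(m-1)/2}} .$$

**Two families of scores:** The first family consists of polynomials in $X$ of low degree, such as polynomials in sample cumulants. The second consists of statistics
$$f(X)=\int_{\mathbb R^{kn}}e^{i\langle\tau,X\rangle}\,\mathfrak m(d\tau),$$
where $\mathfrak m$ is a finite complex measure. The *Fourier norm* $\|f\|_{\mathcal F}$ is the total variation of $\mathfrak m$. It is submultiplicative and invariant under complex conjugation.

The empirical characteristic function at any fixed frequency has Fourier norm one. So does $e^{-q(X)}$ for a positive semidefinite quadratic form $q$, because it is the transform of a Gaussian measure. The scores in [1] are absolute differences of two products of such factors. Their squares therefore have Fourier norm at most 4. This remains true after averaging over frequencies chosen independently of $X$.

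**Earlier work:** Auddy and Yuan [4] study estimation of the whole mixing matrix in noiseless ICA. They obtain a sample complexity of order $k$, and of order $k^2$ up to logarithms for low-degree polynomials. This does not make evaluation hard. Indeed, Theorem 4 shows that in their noiseless model evaluation takes $O(k)$ samples and polynomial time at fixed $\epsilon$.

Lower bounds for non-Gaussian component analysis [6] and cumulant detection [5] concern whether any non-Gaussian structure can be found. In our problem such structure is present, and easy to detect, under both hypotheses. Liu, Wang and Lopes [7] test the fit of the independent component model itself, without a candidate direction. Algorithms for unknown $\Sigma$ replace whitening by a quasi-orthogonalization matrix $B\operatorname{diag}(\lambda)B^T$ [2, 3], and the sequential procedure of [1] assumes access to one.

Our lower bound starts from an inequality of Rush, Skerman, Wein and Yang [8], which builds on Schramm and Wein [9]. To evaluate it, we use the path expansion of the Weingarten function due to Collins [10] and Collins and Śniady [11]. Kunisky, Moore and Wein [12] previously used Weingarten calculus in low-degree analysis.

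**Contributions:** For $m=4$ the results are as follows.

| Setting | Evaluator | Samples | Theorem |
|---|---|---|---|
| $\Sigma$ unknown, $\epsilon\ge k^{-1/4+\gamma}$ | separation by a low-degree polynomial | $\Theta(k^{3/2}/\epsilon^2)$ | 1, 2 |
| $\Sigma$ unknown | unlimited computation | $O(k+\sqrt k/\epsilon^2)$, optimal for $\epsilon\le k^{-1/4}$ | 3 |
| $\Sigma$, or an exact well-conditioned quasi-orthogonalization matrix, known | polynomial time | $O(k+\sqrt k/\epsilon^2)$ | 4 |
| $\Sigma$ unknown, all kurtoses of one sign | polynomial time | $O(k/\epsilon^4)$ | 4 |

## 3 Main contributions

### 3.1 Crosstalk disguised as noise

Fix two bounded laws $\nu_+,\nu_-$ with mean zero and variance one such that
$$\kappa_m(\nu_+)=-\kappa_m(\nu_-)\ne0,\qquad \kappa_p(\nu_\pm)=0\quad\text{for }3\le p\le m+1,\ p\ne m. \tag{3}$$
For $m=4$, one can take the Rademacher law and the law with mass $1/10$ at each of $\pm\sqrt5$ and mass $4/5$ at zero. For general $m$, start from Gaussian quadrature for $N(0,1)$ with $m+2$ nodes. Its Vandermonde matrix is invertible. A small change of the positive weights can therefore move the $m$th moment up or down while fixing the other moments of orders $0,\dots,m+1$. Two opposite changes give (3).

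Let $k$ be large and $N=4\lceil k/8\rceil$. A tilde denotes the last $N$ coordinates of a vector. Give each source $\tilde z_j$ a law in $\{\nu_+,\nu_-\}$ and a sign $\sigma_j\in\{\pm1\}$, using each of the four combinations $N/4$ times. The other sources have law $\nu_+$. Let $\mathbf w\sim N(0,I_k)$, and put
$$\theta=\frac{\epsilon^2}{1-\epsilon^2}\le\frac13,\qquad \eta=\sqrt{\theta/N}.$$

For an orthogonal $N\times N$ matrix $U$, model 0 is
$$x_j=z_j+w_j\quad(j\le k-N),\qquad \tilde{\mathbf x}=U(\tilde{\mathbf z}+\tilde{\mathbf w}).$$
For $\ell\in\{1,2\}$, model $\ell$ differs only in coordinate $\ell$:
$$x_\ell=z_\ell+\eta\,\boldsymbol\sigma^T(\tilde{\mathbf z}-\tilde{\mathbf w})+\sqrt{1-2\theta}\,w_\ell . \tag{4}$$
Let $\mathbb P_\ell$ be the law of $n$ samples from model $\ell$, with one Haar-distributed $U$ shared by all samples.

These models have the following properties.

* In all three, $S=2I$.
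* In model $\ell\ge1$, $B=\operatorname{diag}(I,U)\big(I+\eta\,\mathbf e_\ell(0,\boldsymbol\sigma)^T\big)$. Hence $\|B\|,\|B^{-1}\|\le2$.
* In model $\ell\ge1$, $\Sigma$ is the identity on the orthogonal complement of a plane. On that plane it has trace $2-\theta$ and determinant $1-2\theta$. Hence $I/6\preceq\Sigma\preceq2I$.
* In model $\ell\ge1$, $\chi(\mathbf e_\ell)=\epsilon$ and $\chi(\mathbf e_j)=0$ for every other $j\le k-N$. In model 0 all these directions have zero crosstalk, $B$ is orthogonal, and $\Sigma=I$.

All the models thus lie in $\mathcal M(m,L)$ once $L\ge L_0(m)$. Distinguishing $\mathbb P_0$ from $\mathbb P_1$ is an instance of (2). Distinguishing $\mathbb P_1$ from $\mathbb P_2$ means selecting the correct one of two candidates, which is the one-direction form of the Meta algorithm in [1].

### 3.2 The lower bound

**Theorem 1.** *Fix $m\ge3$ and $0<\gamma\le1/2$, and put $\beta=\gamma/(24m)$. There are $c,C>0$ depending only on $m$, and $k_0=k_0(m,\gamma)$, with the following property. Suppose that*
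$$k\ge k_0,\qquad \mu\le c,\qquad n\le k^{m/2-\gamma}.$$
*Let $f=f_1+f_2$ be a real statistic, where $f_1$ is a polynomial of degree at most $k^\beta$ and $\|f_2\|_{\mathcal F}<\infty$. Then for all $\ell,\ell'\in\{0,1,2\}$,*
$$\big|\mathbb E_\ell f-\mathbb E_{\ell'}f\big|\le\big(C\mu+k^{-\beta}\big)\operatorname{sd}_{\ell'}(f)+3e^{-ck^\beta}\|f_2\|_{\mathcal F}.$$

If $\epsilon\ge k^{-1/4+\gamma}$, the condition on $n$ follows from $\mu\le1$. Then, for $n=o(k^{(m-1)/2}/\epsilon^2)$, crosstalk moves the mean of any such polynomial by $o(1)$ standard deviations. The same is true of a characteristic-function score whose Fourier norm is at most $e^{ck^\beta/2}$ times its standard deviation. For the squared sequential score of [1], the additive term is at most $12e^{-ck^\beta}$.

**Remark 1 (Earlier directions do not help).** In all three models, $\mathbf e_1,\dots,\mathbf e_{k-N}$ are exact columns of $B$, and $\mathbf e_3,\dots,\mathbf e_{k-N}$ are exact rows of $B^{-1}$. The bound therefore persists if the evaluator knows the column belonging to the candidate, and if almost half the components have already been extracted without error.

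**Remark 2 (Scope).** Theorem 1 compares a change of mean with a standard deviation, the usual criterion in low-degree testing [8]. It is unconditional for the stated statistics. It does not cover all polynomial-time algorithms, and low-degree bounds do not always extend to them (see [15]). It also concerns rows of $B^{-1}$, the target of the score in [1]. It says nothing about certifying a high signal-to-interference-plus-noise ratio.

The proof is in Section A.1. It cannot proceed by comparing both laws with a Gaussian. The $m$th cumulant tensor of $\tilde{\mathbf x}$ has squared norm of order $k$, so Lemma A.3 detects it with only $O(k^{m/2-1})$ samples. We instead expand the *ratio* of the two moment generating functions. The common structure cancels in its logarithm, and what remains are joint cumulants of sums over the columns of $U$.

### 3.3 A score that attains the bound

Write $\kappa^{(j)}=\kappa_m(z_j)$. The $m$th cumulant tensor of $\mathbf x$ is $T=\sum_j\kappa^{(j)}\mathbf b_j^{\otimes m}$, whatever $\Sigma$ is. Contracting $m-p$ of its slots with $\mathbf v$ gives
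$$A_p=\sum_j\kappa^{(j)}a_j^{m-p}\,\mathbf b_j^{\otimes p}.$$
The tensor
$$R=A_0A_{m-1}-A_1\otimes A_{m-2} \tag{5}$$
vanishes when $\mathbf v$ is a demixing direction.

Split the sample into four parts of equal size, up to rounding. On part $h$, compute the unbiased estimators $\hat A_p^{(h)}$ of Lemma A.3. Let $\hat R=\hat A_0^{(1)}\hat A_{m-1}^{(2)}-\hat A_1^{(1)}\otimes\hat A_{m-2}^{(2)}$, and define $\hat R'$ likewise from parts 3 and 4. The score is
$$\Psi=\langle\hat R,\hat R'\rangle-c_*\epsilon^2\prod_{h=1}^4\hat A_0^{(h)},$$
where $c_*$ is the constant in Lemma A.4. The second term allows us to reject outputs that mix so many sources that they are nearly Gaussian.

**Theorem 2.** *The score $\Psi$ is a polynomial of degree $4m$, computable with $O(nk^m)$ operations. For $\mu\ge C$, comparing it with a threshold depending only on $m,L,\epsilon$ tests (2) with error probabilities at most $C/\mu$ throughout $\mathcal M(m,L)$. Moreover, for $\mu\ge C$, $L\ge L_0(m)$ and $\mathbf v=\mathbf e_1$,*
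$$\mathbb E_1\Psi-\mathbb E_0\Psi\ge c\sqrt\mu\,\max\{\operatorname{sd}_0(\Psi),\operatorname{sd}_1(\Psi)\}.$$

For $k^{-1/4+\gamma}\le\epsilon\le1/2$, Theorems 1 and 2 locate the low-degree threshold at $\Theta(k^{(m-1)/2}/\epsilon^2)$, with no logarithmic gap. Raising the degree from $4m$ to $k^\beta$ gains at most a constant factor.

## 4 Computation and side information: where the difficulty comes from

### 4.1 Unlimited computation

**Theorem 3.**

*(a) There is a test that solves (2) whenever $n\ge C(k+\sqrt k/\epsilon^2)$.*

*(b) If $L\ge L_0(m)$, $k\ge C$, $\epsilon\le k^{-1/4}$ and $n\le c\sqrt k/\epsilon^2$, no test solves (2).*

The test in (a) finds a rough estimate of the whole mixing matrix by exhaustive search. It then examines only $k$ linear functionals of $R$. For kurtosis and fixed $\epsilon$, it uses $O(k)$ samples, against order $k^{3/2}$ for low-degree scores. At $\epsilon=k^{-1/4}$ the optimal sample size is $\Theta(k)$, while Theorem 1 applies up to $n=k^{2-\gamma}$ for every fixed $\gamma\in(0,1/2]$.

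### 4.2 Side information

**Theorem 4.**

*(a) Suppose the evaluator knows $\Sigma$, or knows a matrix $\Gamma=B\operatorname{diag}(\lambda)B^T$ with $1/L\le|\lambda_j|\le L$. Then a polynomial-time test solves (2) whenever $n\ge C(k+\sqrt k/\epsilon^2)$.*

*(b) Suppose $m=4$ and all excess kurtoses have the same sign, while $\Sigma$ is unknown. On this subclass, a polynomial-time test solves (2) whenever $n\ge Ck/\epsilon^4$.*

Part (a) includes noiseless ICA. It also shows that an exact quasi-orthogonalization matrix is a substantial piece of information, since having one removes the gap. For $m=4$ and fixed $\epsilon$, the gap therefore needs both unknown noise and kurtoses of both signs. This is the setting for which the pseudo-Euclidean iteration of [3], used in [1], was designed.

## 5 Conclusion

Evaluating one demixing direction without knowing the noise has a cost that the noiseless problem does not have. For $\epsilon\ge k^{-1/4+\gamma}$, low-degree scores need order $k^{(m-1)/2}/\epsilon^2$ samples to separate the hypotheses, and that many suffice. Characteristic-function scores obey the same lower bound, up to the additive term in Theorem 1.

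We have not determined whether the term $k$ in Theorem 3(a) is necessary when $\epsilon\gg k^{-1/4}$, or the exact low-degree threshold when $\epsilon\ll k^{-1/4}$.

# Appendix

Section A.1 proves Theorem 1. Section A.2 proves Theorems 2–4.

## A.1 Proof of the lower bound

Constants in this section depend only on $m$.

### A.1.1 Preliminaries

For a real polynomial $F=\sum_\alpha F_\alpha\tau^\alpha$, let $\|F\|_*^2=\sum_\alpha\alpha!\,F_\alpha^2$. For any tensor $\mathcal A$ of order $d$,
$$\big\|\langle\mathcal A,\tau^{\otimes d}\rangle\big\|_*^2=d!\,\|\operatorname{Sym}\mathcal A\|_F^2=\sum_{\varsigma}\langle\mathcal A,\varsigma\mathcal A\rangle, \tag{A.1}$$
where $\varsigma$ runs over the permutations of the $d$ slots. Let $M_\ell(\tau)=\mathbb E_\ell e^{\langle\tau,X\rangle}$.

The polynomial case of the next lemma is essentially Proposition 2.1 of [8]. We prove it with an explicit reweighting. This also gives the Fourier case, through the familiar split into low and high frequencies.

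**Lemma A.1.** *Let $F$ be the Taylor polynomial of degree $D$ of $M_\ell/M_{\ell'}$ at zero. Suppose $\vartheta:=\|F(\sqrt{12}\,\cdot)-1\|_*\le1$. If $f=f_1+f_2$ with $f_1$ a polynomial of degree at most $D$, then*
$$|\mathbb E_\ell f-\mathbb E_{\ell'}f|\le\vartheta\operatorname{sd}_{\ell'}(f)+3e^{-c(D+1)}\|f_2\|_{\mathcal F}.$$

*Proof.* Since $\Sigma\succeq I/6$ for every $U$, under $\mathbb P_{\ell'}$ we can write $X=X_0+G/\sqrt6$, with $G$ standard Gaussian and independent of $X_0$. Using the monic Hermite polynomials, define
$$W=\sum_\alpha F_\alpha6^{|\alpha|/2}\mathrm{He}_\alpha(G).$$
Then $\mathbb EW=1$ and $\operatorname{Var}W=\sum_{\alpha\ne0}6^{|\alpha|}\alpha!F_\alpha^2\le\vartheta^2$. The identity $\mathbb E[\mathrm{He}_\alpha(G)e^{\langle y,G\rangle}]=y^\alpha\,\mathbb Ee^{\langle y,G\rangle}$ gives $\mathbb E_{\ell'}[We^{\langle\tau,X\rangle}]=F(\tau)M_{\ell'}(\tau)$ for all complex $\tau$. Now
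$$\mathbb E_\ell f-\mathbb E_{\ell'}f=\operatorname{Cov}_{\ell'}(W,f)+\big(\mathbb E_\ell f-\mathbb E_{\ell'}[Wf]\big).$$
The covariance is at most $\vartheta\operatorname{sd}_{\ell'}(f)$ in absolute value.

The entire function $Z=M_\ell-FM_{\ell'}$ has no Taylor terms of degree at most $D$. So $f_1$ contributes zero to the bracket, and $f_2$ contributes $\int Z(i\tau)\,\mathfrak m(d\tau)$. It remains to bound $Z(i\tau)$ for real $\tau$.

By Cauchy–Schwarz, $|F(\tau)|\le2e^{\|\tau\|^2/24}$ for complex $\tau$. For real $\tau$, the Gaussian component bounds both $|M_\ell(i\tau)|$ and $|M_{\ell'}(i\tau)|$ by $e^{-\|\tau\|^2/12}$. Hence
$$|Z(i\tau)|\le3e^{-\|\tau\|^2/24}.$$
The sources are bounded, so Hoeffding's lemma, applied conditionally on $U$, gives $|Z(\tau)|\le3e^{C_1\|\tau\|^2}$ for complex $\tau$. The Schwarz lemma for $\zeta\mapsto Z(\zeta\tau)$ on $|\zeta|\le e$ then gives
$$|Z(i\tau)|\le3\exp\big(-(D+1)+C_1e^2\|\tau\|^2\big).$$
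Use the second bound when $\|\tau\|^2\le(D+1)/(2C_1e^2)$, and the first otherwise. ∎

### A.1.2 Cumulants of sums over Haar columns

For random tensors $V_1,\dots,V_r$, let $\operatorname{cum}(V_1,\dots,V_r)$ be the tensor of joint cumulants obtained by choosing one entry from each.

**Lemma A.2.** *Let $\mathbf u_1,\dots,\mathbf u_N$ be the columns of a Haar orthogonal matrix $U$. For $h=1,\dots,r$, let $V_h=\sum_jc_{hj}\mathbf u_j^{\otimes p_h}$ with $|c_{hj}|\le1$ and $p_h\ge0$. Put $p=\sum_hp_h$. If $N\ge p^2$, then, with $0^0=1$,*
$$\|\operatorname{cum}(V_1,\dots,V_r)\|_F\le p^{2p}N^{1-p/4}.$$

The point is that the $r$ sums over $j$ together cost only one factor of $N$.

*Proof.* If some $p_h=0$, then $V_h$ is constant. The cumulant is then zero for $r\ge2$, and at most $N$ in absolute value for $r=1$. If $p$ is odd, the symmetry $U\mapsto-U$ makes it zero. So assume that all $p_h\ge1$ and $p=2M$.

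Write $\#$ for the number of blocks of a partition of $[p]$, $\vee$ for the join, and $\le$ for refinement. Let $\pi$ be the partition into consecutive blocks of sizes $p_1,\dots,p_r$. For a pairing $\mathfrak a$ of $[p]$, let $\Theta_{\mathfrak a}$ be the tensor whose entry is 1 when the indices agree on every pair, and 0 otherwise. Then
$$\langle\Theta_{\mathfrak a},\Theta_{\mathfrak b}\rangle=N^{M-\operatorname{dist}(\mathfrak a,\mathfrak b)},\qquad \operatorname{dist}(\mathfrak a,\mathfrak b):=M-\#(\mathfrak a\vee\mathfrak b).$$
A pairing at distance $w$ from $\mathfrak a$ is reached by $w$ switches, each of which re-pairs the points of two pairs. So there are at most $M^{2w}$ such pairings.

A *path* is a sequence $\mathfrak a_0,\dots,\mathfrak a_l$ of pairings, with $l\ge0$ and consecutive terms distinct. Its length is the sum of the consecutive distances. At most $(2M^2)^w$ paths of length $w$ start at a given pairing. Since $2M^2/N\le1/2$, all sums over paths below converge absolutely.

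We have $\bigotimes_hV_h=U^{\otimes p}Y$, where $Y=\bigotimes_h\sum_jc_{hj}\mathbf e_j^{\otimes p_h}$. By the first fundamental theorem of invariant theory for $O(N)$, $\mathbb EU^{\otimes p}$ is the orthogonal projection onto the span of the $\Theta_{\mathfrak a}$ (see [11]). For $\varrho\ge\pi$, taking expectations separately on the blocks of $\varrho$ therefore gives the projection $\Pi_\varrho$ onto $\operatorname{span}\{\Theta_{\mathfrak a}:\mathfrak a\le\varrho\}$. Invert the Gram matrix of this family by its Neumann series to get
$$\Pi_\varrho Y=N^{-M}\sum_{\text{paths with all }\mathfrak a_j\le\varrho}(-1)^lN^{-\text{length}}\langle\Theta_{\mathfrak a_0},Y\rangle\,\Theta_{\mathfrak a_l}.$$

The cumulant equals $\sum_{\varrho\ge\pi}\text{Möb}(\varrho,\hat1)\,\Pi_\varrho Y$, where $\hat1$ is the one-block partition and Möb is the Möbius function of the partition lattice. The Möbius sum retains, with coefficient one, exactly the paths for which $\pi\vee\mathfrak a_0\vee\dots\vee\mathfrak a_l=\hat1$.

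Fix $\mathfrak a_0$ and put $b=\#(\pi\vee\mathfrak a_0)\le M$. Each block of $\pi\vee\mathfrak a_0$ carries one free index, so $|\langle\Theta_{\mathfrak a_0},Y\rangle|\le N^b$. Joining $\mathfrak a_j$ to a partition that is already coarser than $\mathfrak a_{j-1}$ removes at most $\operatorname{dist}(\mathfrak a_{j-1},\mathfrak a_j)$ blocks. Every retained path thus has length at least $b-1$.

Since $\|\Theta_{\mathfrak a}\|_F=N^{M/2}$, the retained paths starting at $\mathfrak a_0$ contribute at most
$$N^{-M/2}\,N^b\cdot2\,(2M^2/N)^{b-1}\le2(2M^2)^{M-1}N^{1-p/4}$$
in norm. Summing over the at most $p^M$ pairings proves the lemma. ∎

### A.1.3 Expanding the ratio

Put $D=\lfloor k^\beta\rfloor$. We may assume $\mu\le1$ and $2m\le D\le\sqrt N$. Fix $\ell\in\{1,2\}$ and write $\tau=(\tau_1,\dots,\tau_n)$ with $\tau_i\in\mathbb R^k$. Let $s_i$ be coordinate $\ell$ of $\tau_i$, and let $\mathbf t_i=\tilde\tau_i$.

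Given $U$, the cumulant generating functions of models 0 and $\ell$ have the same quadratic part, because $S=2I$ in both. Their higher-order terms from the first $k-N$ sources also agree. None of these terms depends on $U$. Hence, near zero,
$$\log\frac{M_\ell}{M_0}=\Phi(s,\mathbf t)-\Phi(0,\mathbf t),\qquad \Phi=\log\mathbb E_Ue^{H},$$
where, by (3),
$$H=\sum_{i=1}^n\sum_{j=1}^N\sum_{d\ge m}\frac{\kappa_d(\tilde z_j)}{d!}\big(\langle\mathbf u_j,\mathbf t_i\rangle+\eta\sigma_js_i\big)^d
=\sum_{i=1}^n\sum_{p+q\ge m}\frac{(\eta s_i)^q}{p!\,q!}\langle V_{p,q},\mathbf t_i^{\otimes p}\rangle,$$
and $V_{p,q}=\sum_j\kappa_{p+q}(\tilde z_j)\,\sigma_j^q\,\mathbf u_j^{\otimes p}$.

Expand $\Phi=\sum_{r\ge1}\kappa_r(H)/r!$ by multilinearity. There is one term for each *shape* $((p_1,q_1),\dots,(p_r,q_r))$ with $d_h:=p_h+q_h\ge m$. Let $p,q,d$ now denote the sums of the $p_h,q_h,d_h$. The term is
$$\frac{\eta^q}{r!\prod_hp_h!\,q_h!}\sum_{i_1,\dots,i_r}\Big(\prod_hs_{i_h}^{q_h}\Big)\Big\langle\operatorname{cum}(V_{p_1,q_1},\dots,V_{p_r,q_r}),\ \bigotimes_h\mathbf t_{i_h}^{\otimes p_h}\Big\rangle .$$
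There are at most $4^d$ shapes of degree $d$. Three kinds of shapes contribute nothing to $\log(M_\ell/M_0)$.

1. Those with $q=0$ cancel against $\Phi(0,\mathbf t)$.
2. Those with $q$ odd vanish. Permute the columns of $U$ by an involution that preserves the source laws and reverses the signs $\sigma_j$. This preserves Haar measure and multiplies the cumulant by $(-1)^q$.
3. Those with $r=1$, $q$ even and $d\in\{m,m+1\}$ vanish. In this case $\mathbb EV_{p,q}=\big(\sum_j\kappa_d(\tilde z_j)\big)\mathbb E\mathbf u_1^{\otimes p}=0$ by (3).

Replace $\tau$ by $\sqrt{12}\,\tau$, as Lemma A.1 requires. Each remaining term has the form
$$P_{\mathcal K}(\tau)=\sum_{i_1,\dots,i_r}\big\langle\mathcal K,\ \tau_{i_1}^{\otimes d_1}\otimes\dots\otimes\tau_{i_r}^{\otimes d_r}\big\rangle .$$
Cauchy's estimate gives $|\kappa_d(\nu_\pm)|\le C^dd!$. For $d\le D$, Lemma A.2 and $q\ge2$ therefore give
$$\|\mathcal K\|_F\le(Cd^2)^d\,\eta^qN^{1-p/4}=(Cd^2)^d\,N^{1-d/4}\Big(\frac{\theta}{\sqrt N}\Big)^{q/2}\le(C'd^2)^d\,\epsilon^2k^{1/2-d/4}. \tag{A.2}$$
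As a polynomial on $\mathbb R^{kn}$, $P_{\mathcal K}$ is represented by a tensor of Frobenius norm $n^{r/2}\|\mathcal K\|_F$.

For an arbitrary pair $\ell,\ell'$, subtract the two expansions. Modulo terms of degree greater than $D$, this gives
$$F(\sqrt{12}\,\tau)=\exp\big(Q(\tau)+\mathcal E(\tau)\big).$$
Here $Q$ collects the terms with $r=2$ and $d=2m$, and $\mathcal E$ collects all other terms of degree at most $D$.

### A.1.4 Putting the bounds together

We work in the algebra of polynomials truncated at degree $D$, with the norm $\|\cdot\|_*$.

**The remainder.** Consider a term of $\mathcal E$. Put $w=d-mr\ge0$ and $\Xi=\epsilon^2n^{r/2}k^{1/2-d/4}$.

If $r\ge2$, then $r-2+w\ge1$, $d\le3m(r-2+w)$, and
$$\Xi=\mu\,(n/k^{m/2})^{(r-2)/2}\,k^{-w/4}\le k^{-\gamma(r-2+w)/2}.$$
If $r=1$, then $w\ge2$, $d\le3m(w-1)$, and $\Xi=\epsilon\sqrt\mu\,k^{-(w-1)/4}$.

In both cases $\Xi\le k^{-\gamma d/(6m)}=k^{-4\beta d}$. By (A.2), the degree-$d$ part of $\mathcal E$ is represented by a tensor of norm at most $(CD^2k^{-4\beta})^d$.

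By (A.1), multiplying a homogeneous polynomial of degree $j$ by $\langle\mathcal A,\tau^{\otimes d}\rangle$ increases its norm by a factor of at most $\sqrt{(j+d)!/j!}\,\|\mathcal A\|_F$. When $j+d\le D$, this is at most $D^{d/2}\|\mathcal A\|_F$. Different degrees are orthogonal, so multiplication by $\mathcal E$ has operator norm at most
$$\sum_{d\ge1}\big(CD^{5/2}k^{-4\beta}\big)^d\le C'k^{-3\beta/2} \tag{A.3}$$
for $k\ge k_0$.

**The leading term.** We have $Q=P_{\mathcal K}$ with $d_1=d_2=m$ and $\|\mathcal K\|_F\le C\epsilon^2k^{-(m-1)/2}$. Identify $\mathbb R^{kn}$ with $\mathbb R^k\otimes\mathbb R^n$, and let $J=\sum_{i\le n}\mathbf e_i^{\otimes m}$. Then $Q^l$ is represented by $\mathcal K^{\otimes l}\otimes J^{\otimes2l}$.

In the last sum of (A.1), each summand factors into a $\mathcal K$ part and a $J$ part. The first is at most $\|\mathcal K\|_F^{2l}$, and the second is nonnegative. Hence, with scalar variables $y_i$,
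$$\|Q^l\|_*\le\|\mathcal K\|_F^l\,\Big\|\Big(\sum_{i\le n}y_i^m\Big)^{2l}\Big\|_* .$$

Let $r_i$ count the occurrences of $i$ in a sequence $(i_1,\dots,i_r)\in[n]^r$. The multinomial theorem gives
$$\Big\|\Big(\sum_iy_i^m\Big)^r\Big\|_*^2\le r!\sum_{i_1,\dots,i_r}\prod_i(mr_i)!\le r!\,\big(m^m(n+r^{m+1})\big)^r.$$
For the last inequality, choose the indices in order. A new index has at most $n$ choices and multiplies the product by $m!$. A repeated index has at most $r$ choices and multiplies it by at most $(mr)^m$.

Take $r=2l\le D$. Since $\sqrt{(2l)!}\le2^ll!$ and $D^{m+1}\le\sqrt k$,
$$\frac{\|Q^l\|_*}{l!}\le\big(2m^m(n+D^{m+1})\|\mathcal K\|_F\big)^l\le\big(C\mu+Ck^{-1/2}\big)^l .$$
For $\mu\le c$ and $k\ge k_0$, summing the geometric series gives $\|e^Q-1\|_*\le C'(\mu+k^{-1/2})\le1$.

Combining this with (A.3),
$$\vartheta\le\|e^Q-1\|_*+\big(\exp(C'k^{-3\beta/2})-1\big)\|e^Q\|_*\le C\mu+k^{-\beta}\le1,$$
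after adjusting $c$ and $k_0$. Lemma A.1 now proves Theorem 1. ∎

## A.2 Proofs of Theorems 2–4

### A.2.1 Preliminaries

Call a tensor-valued parameter *regular* if, for $n\ge C$, it has an unbiased estimator whose covariance operator has norm at most $C/n$ throughout $\mathcal M(m,L)$. Part (a) below uses Good's formula [13]. Part (c) is the standard inner-product test for a high-dimensional mean (compare [16]).

**Lemma A.3.**

*(a) The tensors $T$ and $A_p$ are regular, with estimators that are polynomials of degree $m$. The vector $S\mathbf v$ is regular. Also, $\|A_p\|_F\le C$ for $p\le m-1$.*

*(b) Regularity is preserved by adding two parameters, by applying a known linear map of norm at most $C$, and by taking the tensor product of two parameters of Frobenius norm at most $C$.*

*(c) Let $Y\in\mathbb R^q$ be regular, with estimators $\hat Y,\hat Y'$ from two halves of the sample. Then $\langle\hat Y,\hat Y'\rangle$ has mean $\|Y\|^2$ and variance at most $C(\|Y\|^2/n+q/n^2)$. Consequently, $Y=0$ can be tested against $\|Y\|\ge\delta$ with errors at most $1/100$ once $n\ge C(1+\sqrt q/\delta^2)$.*

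*Proof.* (a) Let $\omega=e^{2\pi i/m}$ and $\boldsymbol\xi=\sum_{h=1}^m\omega^h\mathbf x^{(h)}$. The order-$p$ cumulant tensor of $\boldsymbol\xi$, without conjugations, is $\sum_h\omega^{hp}$ times that of $\mathbf x$. It vanishes for $1\le p<m$, so $\mathbb E\boldsymbol\xi^{\otimes m}=mT$. Let $\hat T$ be the average of $\operatorname{Re}\boldsymbol\xi^{\otimes m}/m$ over disjoint groups of $m$ samples.

Write $\boldsymbol\xi=[B,\Sigma^{1/2}]\boldsymbol\zeta$. The $2k$ coordinates of $\boldsymbol\zeta$ are independent and have bounded $2m$th moments. A cyclic shift of the $m$ samples shows that $\zeta_j$ and $\omega\zeta_j$ have the same law.

Let $\alpha\ne\alpha'$ be multi-indices of degree $m$. Then $\mathbb E\boldsymbol\zeta^\alpha\overline{\boldsymbol\zeta^{\alpha'}}=0$ unless $\alpha\equiv\alpha'\pmod m$. In that exceptional case, the two monomials are pure powers of different coordinates and are independent. Only pure powers can have nonzero mean. Distinct monomials of degree $m$ are therefore uncorrelated, and
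$$\operatorname{Var}\langle\mathcal A,\boldsymbol\xi^{\otimes m}\rangle\le C\|\mathcal A\|_F^2$$
for every $\mathcal A$. Thus $T$ is regular, and so are its contractions $A_p$.

For $S\mathbf v$, average $(\mathbf v^T\mathbf x)\mathbf x$ and use the bounded fourth moments of unit projections of $\mathbf x$. The bound on $\|A_p\|_F$ follows from $\|\mathbf a\|\le L$, $\|B\|\le L$ and $|\kappa^{(j)}|\le C$.

(b) Only tensor products need comment. Estimate the two factors on separate samples. If their means are $Y_1,Y_2$ and their covariances are $\Omega_1,\Omega_2$, the product has covariance
$$\Omega_1\otimes\Omega_2+\Omega_1\otimes Y_2Y_2^T+Y_1Y_1^T\otimes\Omega_2 .$$

(c) If $\Omega$ is the covariance of $\hat Y$, the variance is $2Y^T\Omega Y+\operatorname{tr}\Omega^2$. Apply Chebyshev's inequality with threshold $\delta^2/2$. ∎

In particular, $R$ is regular. Expanding (5) gives
$$R=\sum_{j,l}R_{jl}\,\mathbf b_j\otimes\mathbf b_l^{\otimes(m-2)},\qquad R_{jl}=A_0\kappa^{(l)}a_l\mathbf 1_{j=l}-\kappa^{(j)}\kappa^{(l)}a_j^{m-1}a_l^2 .$$
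Let $\boldsymbol\rho$ be the vector with entries $\rho_l=R_{ll}=\kappa^{(l)}a_l(A_0-\kappa^{(l)}a_l^m)$. Put $\alpha_0=L^{-m-1}$ and $\chi=\chi(\mathbf v)$.

**Lemma A.4.** *Under $H_0$, $R=0$ and $|A_0|\ge\alpha_0$. In every model of $\mathcal M(m,L)$,*
$$\|\boldsymbol\rho\|^2\ge c|A_0|^3\chi^2\qquad\text{and}\qquad\|R\|_F^2\ge2c_*A_0^4\chi^2,$$
*where $c_*=c_*(m,L)>0$.*

*Proof.* Under $H_0$, the vector $\mathbf a$ has one nonzero entry, of size at least $1/L$. This gives the first statement.

For the inequalities, assume $A_0\ne0$. Let
$$\mathcal I=\{l:|A_0-\kappa^{(l)}a_l^m|\le|A_0|/4\},\qquad w=\sum_{l\notin\mathcal I}a_l^2 .$$
Then $\|\boldsymbol\rho\|^2\ge A_0^2w/(16L^2)$.

If $|\mathcal I|\le1$, then $w\ge\|\mathbf a\|^2\chi^2\ge c|A_0|\chi^2$, because $|A_0|\le C$. If $|\mathcal I|\ge2$, then $\sum_{l\in\mathcal I}\kappa^{(l)}a_l^m/A_0\ge3/2$, whereas the sum over all $l$ equals 1. Hence $|A_0|/2\le\sum_{l\notin\mathcal I}|\kappa^{(l)}a_l^m|\le Cw$, and again $w\ge c|A_0|\chi^2$. This proves the first inequality.

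The second follows from $\|R\|_F\ge L^{-(m-1)}\|\boldsymbol\rho\|$ and $|A_0|\le C$. ∎

### A.2.2 Proof of Theorem 2

The degree and the operation count follow from the construction of $\hat T$. We have $\mathbb E\Psi=\|R\|_F^2-c_*\epsilon^2A_0^4$. By Lemma A.4, this is at most $-c_*\alpha_0^4\epsilon^2$ under $H_0$ and at least $\|R\|_F^2/2$ under $H_1$.

Reject $H_0$ when $\Psi>-c_*\alpha_0^4\epsilon^2/2$. Under either hypothesis, the mean lies on the correct side of this threshold, at distance at least $c(\epsilon^2+\|R\|_F^2)$. By Lemma A.3,
$$\operatorname{Var}\Psi\le C\Big(\frac{\|R\|_F^2}{n}+\frac{k^{m-1}}{n^2}+\frac{\epsilon^4}{n}\Big)\le\frac{C'}\mu\big(\epsilon^2+\|R\|_F^2\big)^2 .$$
Chebyshev's inequality gives the error bound.

In the models of Section 3.1, changing $U$ applies an orthogonal map that fixes $\mathbf e_1$. So $A_0$ and $\|R\|_F$ do not depend on $U$. The same mean and variance bounds therefore hold under $\mathbb P_0$ and $\mathbb P_1$, which gives the last assertion. ∎

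### A.2.3 Proof of Theorem 3

Every test from here on begins by rejecting $H_0$ if $|\hat A_0|<3\alpha_0/4$. For $n\ge C$, this step rejects with probability at most $1/100$ under $H_0$, and with probability at least $99/100$ when $|A_0|<\alpha_0/2$. **Under $H_1$ we may therefore assume $|A_0|\ge\alpha_0/2$.** Each subsequent step uses its own part of the sample.

**Part (a), rough estimation.** This step follows the scheme of robust estimation on a net in [4]. Let $\delta>0$ be a small constant, chosen last. The other constants will not depend on it.

Take a $1/(2m)$-net of the unit sphere with at most $(5m)^k$ points. For each $m$-tuple of net points, estimate the value of $T$ by the median over $Ck$ independent copies of $\hat T$, each based on $C/\delta^2$ samples. By Chebyshev's and Hoeffding's inequalities and a union bound, all medians are accurate to within $\delta$ with probability at least $99/100$. Assume that this event holds.

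Search for a tensor $\bar T=\sum_l\bar\kappa_l\bar{\mathbf b}_l^{\otimes m}$, with $\|\bar B\|,\|\bar B^{-1}\|\le L$ and $|\bar\kappa_l|\le C$, that is within $2\delta$ of every median. A sufficiently fine finite net of these parameters contains one. Then $|\bar T-T|\le3\delta$ on tuples of net points, and hence $|\bar T-T|\le6\delta$ on all tuples of unit vectors.

Put $G=\bar B^{-1}B$, with columns $G_j$. We have $\|G\|,\|G^{-1}\|\le L^2$. The tensors $\sum_l\bar\kappa_l\mathbf e_l^{\otimes m}$ and $\sum_j\kappa^{(j)}G_j^{\otimes m}$ differ by at most $C\delta$ on tuples of unit vectors. Contract $m-2$ slots with row $j$ of $G^{-1}$. This produces a diagonal matrix $\Lambda$ with
$$\|\Lambda-\kappa^{(j)}G_jG_j^T\|\le C\delta .$$
For small $\delta$, some $|\Lambda_{ll}|$ is at least $c$. Applying the difference to $\mathbf e_l$ shows that $|G_{lj}|\ge c$, and that the rest of $G_j$ has norm at most $C\delta$.

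Since $G$ is well conditioned, distinct $j$ give distinct $l$. The test below does not depend on the order of the columns of $\bar B$, so we may assume $l=j$. Thus
$$G=\operatorname{diag}(G_{jj})+E,\qquad |G_{jj}|\ge c,$$
where $E$ has zero diagonal, columns of norm at most $C\delta$, and rows of norm at most $C$.

**Part (a), testing.** Define $Y\in\mathbb R^k$ by letting $Y_l$ be the value of $R$ with row $l$ of $\bar B^{-1}$ in every slot. Given $\bar B$, this is a known linear map of norm at most $L^{m-1}$. So $Y$ is regular, and $Y=0$ under $H_0$. With $\circ$ denoting entrywise products and powers,
$$Y=G^{\circ(m-1)}\boldsymbol\rho+\sum_{j\ne l}R_{jl}\,G_j\circ G_l^{\circ(m-2)} .$$

Since $m-1\ge2$, the absolute column sums of $E^{\circ(m-1)}$ are at most $C\delta^2$, and its absolute row sums are at most $C$. Its operator norm is therefore at most $C\delta$. For $j\ne l$, we have $\|G_j\circ G_l^{\circ(m-2)}\|\le C\delta$. Finally,
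$$\sum_{j\ne l}|R_{jl}|\le C\sum_{j\ne l}a_j^2a_l^2\le C'\chi^2 .$$
Under $H_1$, Lemma A.4 now gives
$$\|Y\|\ge(c-C\delta)\|\boldsymbol\rho\|-C\delta\chi^2\ge c'\epsilon$$
for a small enough constant $\delta$. By Lemma A.3(c), $C\sqrt k/\epsilon^2$ further samples complete the test.

**Part (b).** We use the second-moment argument for detection in linear regression (compare [14]). Take models 0 and 1 of Section 3.1 with $U=I$, but draw $\boldsymbol\sigma$ uniformly from $\{\pm1\}^N$. These models still lie in $\mathcal M(m,L)$, with crosstalk 0 and $\epsilon$ respectively.

Reveal $\mathbf z$ and all coordinates of $\mathbf w$ except the first, which can only help the test. Put $t=2\theta$ and $Z_\sigma=\boldsymbol\sigma^T(\tilde{\mathbf z}-\tilde{\mathbf w})/\sqrt{2N}$. The remaining observation $x_1-z_1$ is $N(0,1)$ in model 0 and $N(\sqrt t\,Z_\sigma,1-t)$ in model 1.

By a Gaussian integral, the null expectation of the product of the one-sample likelihood ratios for $\boldsymbol\sigma$ and $\boldsymbol\sigma'$ is
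$$\frac1{\sqrt{1-t^2}}\,\mathbb E\exp\Big(\frac{2tZ_\sigma Z_{\sigma'}-t^2(Z_\sigma^2+Z_{\sigma'}^2)}{2(1-t^2)}\Big)\le\exp\Big(\frac{t}{1-t^2}\,\frac{\boldsymbol\sigma^T\boldsymbol\sigma'}N+Ct^2\Big).$$
For the inequality, drop the negative term. The product $Z_\sigma Z_{\sigma'}$ has mean $\boldsymbol\sigma^T\boldsymbol\sigma'/N$ and bounded subexponential norm, and $t$ is small because $\epsilon\le k^{-1/4}$ and $k\ge C$.

Raise this bound to the power $n$ and average over the signs. The second moment of the full likelihood ratio is at most $\exp(Cn\epsilon^4+Cn^2\epsilon^4/k)$. For $n\le c\sqrt k/\epsilon^2$ and $\epsilon\le k^{-1/4}$, this is at most 2 when $c$ is small. The total variation distance is then at most $1/2$, so the two error probabilities sum to at least $1/2$. ∎

### A.2.4 Proof of Theorem 4

We begin with the same preliminary test on $A_0$.

**Part (a).** If $\Sigma$ is known, take $\Gamma=S-\Sigma=BB^T$. In either case $\Gamma\mathbf v$ is regular. By Lemma A.3, so are
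$$R_1=A_0\,\Gamma\mathbf v-(\mathbf v^T\Gamma\mathbf v)A_1=\sum_ja_j\big(A_0\lambda_j-(\mathbf v^T\Gamma\mathbf v)\kappa^{(j)}a_j^{m-2}\big)\mathbf b_j$$
and $R_2=A_0A_2-A_1\otimes A_1$. Both vanish under $H_0$.

Under $H_1$ we have $|A_0\lambda_j|\ge\alpha_0/(2L)$. Choose $c_0>0$, depending only on $m$ and $L$, so that the bracket in $R_1$ is at least $\alpha_0/(4L)$ in absolute value whenever $|a_j|\le c_0$.

If at most one entry of $\mathbf a$ exceeds $c_0$ in absolute value, then $\|R_1\|\ge c\epsilon$. If two entries $a_j,a_l$ do, the coefficient of $\mathbf b_j\otimes\mathbf b_l$ in $R_2$ is $-\kappa^{(j)}\kappa^{(l)}(a_ja_l)^{m-1}$, so $\|R_2\|_F\ge c$.

Apply Lemma A.3(c) to $R_1$ in dimension $k$ and to $R_2$ in dimension $k^2$, and reject if either test rejects. This uses $C(\sqrt k/\epsilon^2+k)$ samples.

**Part (b).** For $m=4$, expansion gives
$$\operatorname{tr}R_2=\sum_{j<l}\kappa^{(j)}\kappa^{(l)}a_j^2a_l^2\,\|a_j\mathbf b_l-a_l\mathbf b_j\|^2 .$$
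All terms are nonnegative, and all vanish under $H_0$. Under $H_1$, the bounds $\alpha_0/2\le|A_0|\le C\|\mathbf a\|_\infty^2$ give $\|\mathbf a\|_\infty\ge c$. Keeping only the pairs that contain the largest entry of $\mathbf a$ gives $\operatorname{tr}R_2\ge c\epsilon^2$.

The trace is a linear functional of norm $\sqrt k$, so $\operatorname{tr}R_2$ has an unbiased estimator with variance at most $Ck/n$. By Chebyshev's inequality, $n\ge Ck/\epsilon^4$ suffices. ∎
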